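# Learning and Local Interaction: A Short Proof by Counting Crossings

Claude

*Autonomous unpublished manuscript*

Ellison (1993) studies noisy best responses in a 2×2 coordination game. His three theorems show that, with small noise and many players, the risk dominant equilibrium is selected slowly under uniform matching and quickly on a circle. This paper gives a short, self-contained proof of all three. The main step is to count how often an integer-valued statistic crosses each of its levels. One estimate, the waiting time under uniform matching, holds as printed only as an upper bound. I prove that bound and determine the correct order.

KEYWORDS: Coordination, local interaction, risk dominance, level crossing, waiting times.

## 1. INTRODUCTION

A THEORY OF EQUILIBRIUM SELECTION should say both which equilibrium emerges and how long this takes. Kandori, Mailath, and Rob (1993) and Young (1993) showed that rare mutations select the risk dominant equilibrium of a 2×2 coordination game. Ellison (1993) showed that the time required depends on who meets whom. His result consists of three theorems, on steady states, rates of convergence, and waiting times.

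The three original proofs use different tools. The first rearranges Freidlin–Wentzell trees. The second perturbs eigenvalues and eigenvectors, and for the circle it is printed only for an odd number of players. The third builds an auxiliary model with frozen boundary players, repeats the tree argument there, and couples that model to the circle.

The simplest later proof of selection that I know uses the radius–coradius theorem of Ellison (2000); see the survey by Weidenholzer (2010). That application is brief, but the theorem behind it requires expressing the steady state through return times and bounding escape probabilities over paths of arbitrary length. It also concerns a fixed population, so waiting times bounded in the population size need a further argument. Young (1998) obtains such bounds from restricted processes on close-knit groups, and Ellison, Fudenberg, and Imhof (2016) give general Lyapunov criteria for them. Montanari and Saberi (2008) study low-noise hitting times on general graphs.

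The proof below uses no trees, eigenvalues, return times, or restricted processes. It rests on the fact that a sequence crosses a level downward at most once more than it crosses it upward. With one-period transition probabilities and a one-line induction, this yields an inequality from which selection and bounded waiting times on the circle both follow at once. The sharper estimates for uniform and two neighbor matching are then proved together, for odd and even populations alike.

Several ingredients are borrowed. The spreading of a block of adjacent players, and the idea of bounding waiting times by watching a window of fixed size, are from Ellison (1993). The statistic I use is a kind of Lyapunov function, and the condition $n>\ell m$ below plays the role of "radius exceeds coradius." Balancing flows across a cut is standard (Kelly (1979)), as is running copies of a monotone chain on common noise (Propp and Wilson (1996)). The ring of Section 3.3 is a version of Stavskaya's automaton (see Taggi (2013)), and reading a circle in steps of two is a known device for such automata (see Muñoz and Nuño (2026)). The contribution here is the choice of statistic, the finite-horizon crossing bound, and the resulting common treatment.

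Section 2 fixes notation. Section 3 proves the crossing bound and applies it to the matching rules. Section 4 states and proves the three theorems.

## 2. THE MODEL

### 2.1. *Behavior and Matching*

Each of $N$ players chooses $A$ or $B$ in every period. For a state $s\in\{A,B\}^N$, let $A(s)$ and $B(s)$ be the numbers choosing each action. The unanimous states are $\vec A$ and $\vec B$.

A player's best response is $A$ exactly when at least a fraction $q^*$ of her potential opponents play $A$. Both unanimous states are strict equilibria and $A$ is risk dominant, which means that $0<q^*<1/2$. Write $\beta(s)$ for the profile of best responses to $s$.

Under *uniform matching* everyone else is a potential opponent, so $A$ is the best response when at least

$$h=\lceil q^*(N-1)\rceil$$

others play it. Note that $1\le h<N/2$ for all large $N$. Under *$2k$ neighbor matching* the players are the integers modulo $N$, and the opponents of $i$ are $i\pm1,\dots,i\pm k$. Superscripts $u$ and $2k$ distinguish the two rules.

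Let $0<\varepsilon<1/2$. In period $t+1$ each player independently *mutates to $A$* with probability $\varepsilon$, *mutates to $B$* with probability $\varepsilon$, and otherwise follows $\beta(s_t)$. If $2w\varepsilon\le1$ and $x>0$, a union bound over sets of size $\lceil x\rceil$ gives

$$\Pr(\text{at least }x\text{ of }w\text{ given players mutate in a given period})\le(2w\varepsilon)^x. \tag{1}$$

### 2.2. *Measures of Convergence*

The transition matrix $P$ is positive, so it has a unique steady state $\mu$. Let $\|\cdot\|$ be the maximum norm. The rate of convergence and, for $0<\alpha<1$, the waiting time are

$$r=\sup_\rho\,\limsup_{t\to\infty}\|\rho P^t-\mu\|^{1/t},$$

$$W(N,\varepsilon,\alpha)=E\big[\min\{t:A(s_t)\ge(1-\alpha)N\}\ \big|\ s_0=\vec B\big],$$

where $\rho$ ranges over initial distributions. I write $f=\Theta(g)$ if $f/g$ eventually lies between two positive constants. Ellison uses the symbol $O$ in this two-sided sense in his theorems.

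## 3. SCORES AND DYNAMICS

### 3.1. *Counting Crossings*

In this subsection $\beta$ may be any map from states to states, perturbed by mutations as above. Let $n,w,\ell,m$ be positive integers. A *score with parameters* $(n,w,\ell,m)$ is a function $Z$ from states to $\{0,\dots,n\}$ that depends on at most $w$ players and satisfies:

(i) Changing one player's action changes $Z$ by at most $\ell$.

(ii) $Z(\beta(s))\le Z(s)$, with strict inequality when $0<Z(s)<n$.

(iii) There are $m$ players such that $Z<n$ whenever they all play $A$.

LEMMA: *Let $Z$ be a score, let $\varepsilon\le1/(4w)$, and put $\delta=(2w\varepsilon)^{1/\ell}$ and $T=\lceil\delta^{-n}\rceil$. For any initial distribution, the frequencies $u_j=\frac1T\sum_{t=0}^{T-1}\Pr(Z(s_t)=j)$ satisfy*

$$u_j\le(4\delta)^j\quad(j<n),\qquad u_n\le\varepsilon^{-m}(4\delta)^n.$$

*In particular, if $n>\ell m$, then $1-u_0\le C\varepsilon^{1/\ell}$ with $C=n(8w)^n$.*

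PROOF: Fix $j\ge1$. From a state with score $i<j$, a move to score $j$ or higher requires at least $(j-i)/\ell$ mutations among the $w$ players, by (i) and (ii). By (1), it has probability at most $\delta^{j-i}$.

From a state with score $j$, the score falls with probability at least $p_j$, where $p_j=1/2$ for $j<n$ and $p_n=\varepsilon^m$. In the first case it suffices that none of the $w$ players mutates. In the second it suffices that the $m$ players in (iii) mutate to $A$.

In the first $T$ transitions, moves from $\{Z\ge j\}$ to $\{Z<j\}$ outnumber moves in the other direction by at most one. Take expectations and divide by $T$:

$$p_ju_j\le\frac1T+\sum_{i<j}u_i\,\delta^{j-i}.$$

Since $1/T\le\delta^j$ and $u_0\le1$, induction on $j$ gives

$$p_ju_j\le\delta^j\Big(1+\sum_{i<j}4^i\Big)\le\tfrac12(4\delta)^j.$$

This proves the two bounds. If $n>\ell m$, they show that each of $u_1,\dots,u_n$ is at most $(8w)^n\varepsilon^{1/\ell}$. *Q.E.D.*

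The sequence $Z(s_t)$ need not be Markov, so a score may watch a small window of a large population. If the initial distribution is $\mu$, then $u_j=\mu(Z=j)$, so the lemma also bounds the steady state.

### 3.2. *A Score for the Circle*

Consider $2k$ neighbor matching. Put $n=(k+1)^2+1$ and suppose $N\ge n$. Call the block $K_j=\{j,\dots,j+k\}$ *good* if all its members play $A$. Define

$$Z(s)=\text{the number of blocks among }K_1,\dots,K_n\text{ that are not good}.$$

This is a score with parameters $(n,\,n+k,\,k+1,\,k+1)$. Each player lies in at most $k+1$ blocks, which gives (i), and the members of $K_1$ give (iii).

For (ii), suppose $K_j$ is good. Every player in or adjacent to $K_j$ has at least $k$ of her $2k$ neighbors in it. Hence $K_{j-1}$, $K_j$, and $K_{j+1}$ are good in $\beta(s)$. The set of good indices in $\{1,\dots,n\}$ therefore never shrinks under $\beta$, and it grows unless it is empty or full.

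We have $n>\ell m$, and $Z=0$ implies that player 1 plays $A$. Apply the lemma to each of the $N$ rotations of $Z$ and add. For $\varepsilon\le1/(4(n+k))$ and every initial distribution,

$$\frac1T\sum_{t=0}^{T-1}E\,B(s_t)\le CN\varepsilon^{1/(k+1)}. \tag{2}$$

Here $C$ depends only on $k$, and $T$ depends only on $k$ and $\varepsilon$.

### 3.3. *Threshold Systems*

For uniform and two neighbor matching it is enough to count players. Order states coordinatewise, with $A$ above $B$. Say that an order-preserving map $\beta$ on $\{A,B\}^M$ defines a *threshold system* with threshold $m$, where $1\le m\le M/2$, if:

(a) $\beta(s)=\vec B$ when $A(s)<m$, and $\beta(s)=\vec A$ when $B(s)<m$.

(b) $A(\beta(s))>A(s)$ when $m\le A(s)<M$.

For such a system put $n=M-m+1$, so that $n>m$. By (a) and (b), $Z(s)=\min\{B(s),n\}$ is a score with parameters $(n,M,1,m)$. It vanishes only at $\vec A$, and its top level is the set

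$$D=\{s:A(s)<m\}.$$

Uniform matching with $h<N/2$ is a threshold system with $(M,m)=(N,h)$. Indeed, $A(\beta(s))$ equals $0$, $N-h$, or $N$ according as $A(s)$ is less than, equal to, or greater than $h$.

A second example is the *ring* of size $M\ge2$, in which $\beta(s)$ assigns $A$ to player $i$ exactly when $i$ or $i+1$ (modulo $M$) plays $A$. It has threshold $m=1$.

Two neighbor matching with $N\ge3$ reduces to rings. The best response of $i$ is $A$ exactly when $i-1$ or $i+1$ plays $A$. Rotate the labels by one place each period, setting $\tilde s_t(i)=s_t(i+t)$. In the new labels, the best response of $i$ is $A$ exactly when $i$ or $i+2$ plays $A$. The map $i\mapsto i+2$ has $g=\gcd(2,N)$ cycles, so $\tilde s_t$ consists of $g$ independent rings of size $N/g$.

By uniqueness, $\mu^2$ is invariant under rotation. The relabeling thus changes neither the steady state nor the distance from it, and

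$$\mu^2(\vec B)=\mu^{\rm ring}(\vec B)^g,\qquad r^2=r^{\rm ring}. \tag{3}$$

To check the second equality when $g=2$, note that each ring's distance from its steady state is at most $2^{N/2}$ times the joint distance. Conversely, from a deterministic start the joint distance is at most the sum of the two rings' distances, and every start is a mixture of deterministic ones.

## 4. STEADY STATES AND SPEED OF CONVERGENCE

The theorems are numbered as in Ellison (1993). The first describes the long run.

THEOREM 1: *Fix $N$ and let $\varepsilon\to0$.*

(a) *If $h<N/2$, then $\mu^u(\vec A)\to1$. If $N>(k+1)^2$, then $\mu^{2k}(\vec A)\to1$.*

(b) *If $h<N/2$, then $\mu^u(\vec B)=\Theta(\varepsilon^{N-2h+1})$. If $N\ge3$, then*

$$\mu^2(\vec B)=\begin{cases}\Theta(\varepsilon^{N-2})&\text{for }N\text{ even},\\ \Theta(\varepsilon^{N-1})&\text{for }N\text{ odd}.\end{cases}$$

PROOF: Starting from $\mu^{2k}$ in (2) gives $1-\mu^{2k}(\vec A)\le CN\varepsilon^{1/(k+1)}\to0$.

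Next take any threshold system. For small $\varepsilon$ the lemma gives $1-\mu(\vec A)\le C\varepsilon$ and $\mu(D)\le(8M)^n\varepsilon^{n-m}$.

In the steady state, the flows into and out of $D$ are equal. The chain moves from $\vec A$ into $D$ if $n$ given players mutate to $B$, and it leaves $D$ only if at least $m$ players mutate. Hence

$$\mu(\vec A)\,\varepsilon^n\le\mu(D)\,(2M\varepsilon)^m,$$

and so $\mu(D)=\Theta(\varepsilon^{n-m})$. Since $\beta$ maps $D$ to $\vec B$, we have $(1-\varepsilon)^M\mu(D)\le\mu(\vec B)\le\mu(D)$. Therefore

$$\mu(\vec B)=\Theta(\varepsilon^{M-2m+1}).$$

The case $(M,m)=(N,h)$ gives both claims for uniform matching. The case $(M,m)=(N/g,1)$, with (3), gives $\mu^2(\vec B)=\Theta(\varepsilon^{N-g})$. *Q.E.D.*

The second theorem compares how fast the steady states are approached.

THEOREM 2: *Fix $N$ with $h<N/2$. As $\varepsilon\to0$,*

$$1-r^u=\Theta(\varepsilon^h),\qquad 1-r^2=\Theta(\varepsilon).$$

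PROOF: The hypothesis forces $N\ge3$. By Section 3.3 it suffices to show that $1-r=\Theta(\varepsilon^m)$ in every threshold system. Run copies of the system from all initial states, using the same mutations in each.

Suppose that $m$ given players mutate to $A$ in one period and nobody mutates in the next $n-1$. By (b), every copy is then at $\vec A$, and the copies agree from then on. This event has probability $\gamma=\varepsilon^m(1-2\varepsilon)^{M(n-1)}$, independently in successive stretches of $n$ periods. Comparing a start drawn from $\rho$ with one drawn from $\mu$ gives $\|\rho P^t-\mu\|\le(1-\gamma)^{\lfloor t/n\rfloor}$. Thus

$$r\le(1-\gamma)^{1/n}\le1-\gamma/n.$$

For the other direction, let $x_t$ and $y_t$ be the copies started at $\vec A$ and $\vec B$. Since $\beta$ preserves order, $x_t\in D$ implies $y_t\in D$. As long as every period has fewer than $m$ mutations, (a) gives $A(y_t)<m$ and $B(x_t)<m$, so that $y_t\in D$ and $x_t\notin D$. By (1), for small $\varepsilon$,

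$$\Pr(y_t\in D)-\Pr(x_t\in D)=\Pr(y_t\in D,\ x_t\notin D)\ge\big(1-(2M\varepsilon)^m\big)^t.$$

The left side is at most $2^M$ times the sum of the two copies' distances from $\mu$. Taking $t$th roots gives $r\ge1-(2M\varepsilon)^m$. *Q.E.D.*

The last theorem holds the noise fixed and lets the population grow.

THEOREM 3: *Fix $0<\alpha<1$.*

(a) *For each $k$ there is $\bar\varepsilon>0$, depending only on $k$ and $\alpha$, such that for fixed $\varepsilon<\bar\varepsilon$,*

$$W^{2k}(N,\varepsilon,\alpha)=\Theta(1)\qquad(N\to\infty).$$

(b) *Let $\theta=\min\{q^*,1-\alpha\}$. For fixed $\varepsilon<\min\{\theta,\alpha/2\}$,*

$$W^u(N,\varepsilon,\alpha)=\Theta\big(\sqrt N\,e^{IN}\big)\qquad(N\to\infty),$$

*where*

$$I=\theta\log\frac\theta\varepsilon+(1-\theta)\log\frac{1-\theta}{1-\varepsilon}>0.$$

PROOF: (a) Take $\varepsilon$ so small that (2) holds and $C\varepsilon^{1/(k+1)}\le\alpha/2$. From any initial state, Markov's inequality shows that the probability that $B(s_t)>\alpha N$ for all $t<T$ is at most $1/2$. Applying this to successive stretches of $T$ periods gives $1\le W^{2k}\le2T$ for every $N>(k+1)^2$.

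(b) Let $J=\min\{h,\lceil(1-\alpha)N\rceil\}$. Let $X_t$ be the number of mutations to $A$ in period $t$. The $X_t$ are independent copies of a binomial $(N,\varepsilon)$ variable $X$. I claim that

$$\frac1{\Pr(X\ge J)}\le W^u\le\frac4{\Pr(X\ge J+1)}. \tag{4}$$

Before the first period with $X_t\ge J$, every best response is $B$ and $A(s_t)=X_t<J$. The wait is then not over, which gives the lower bound.

If $X_t\ge J+1$, then either the wait is over or $A(s_t)>h$. In the latter case $\beta(s_t)=\vec A$, so $B(s_{t+1})\le\alpha N$ with probability at least $1-\varepsilon/\alpha\ge1/2$. Whatever the past, each pair of periods thus ends the wait with probability at least $\frac12\Pr(X\ge J+1)$. This gives the upper bound.

Now let $j$ be $J$ or $J+1$, so that $j-\theta N$ is bounded. For $j\le i\le N$,

$$\frac{\Pr(X=i+1)}{\Pr(X=i)}\le\frac{(N-j)\varepsilon}{(j+1)(1-\varepsilon)}\longrightarrow\frac{(1-\theta)\varepsilon}{\theta(1-\varepsilon)}<1.$$

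Hence $\Pr(X\ge j)$ is within a constant factor of $\binom Nj\varepsilon^j(1-\varepsilon)^{N-j}$. By Stirling's formula this is $\Theta(N^{-1/2}e^{-IN})$, and (4) completes the proof. *Q.E.D.*

REMARKS: 1. Ellison states (b) with $(q^*-\varepsilon)/(\varepsilon(1-\varepsilon))$ in place of $I$. We have

$$I<\theta\log\frac\theta\varepsilon\le\frac{\theta(\theta-\varepsilon)}\varepsilon<\frac{q^*-\varepsilon}{\varepsilon(1-\varepsilon)}.$$

So (b) implies his estimate as an upper bound and shows that it is false as a lower bound. The original proof applies the central limit theorem to a deviation of order $N$, where it does not give the order of the tail. His conclusion that the wait grows exponentially is unaffected.

2. Ellison's own computations agree with (b). For $q^*=1/3$, $\varepsilon=0.1$, and $\alpha=0.25$, his Table I reports waits of $3.09\times10^9$ at $N=100$ and $4.46\times10^{88}$ at $N=1000$. The slope of $\log(W^u/\sqrt N)$ between these points is $0.201$, and $I\approx0.201$. The printed exponent is about $2.59$.

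3. Section 3.2 uses the matching rule only to show that players in or adjacent to a good block have best response $A$. This also holds if each player gives weight at least $f(d)$ to each opponent at distance $d\le k$, where $f$ is nonincreasing and $f(1)+\dots+f(k)\ge q^*$. The circle statements in Theorems 1(a) and 3(a) therefore extend to such rules with the same proof. Ellison's inverse-square rule is an example, for $k$ large enough.

## 5. CONCLUSION

On the circle, long-run selection and bounded waiting times are two consequences of inequality (2). The population size does not enter its constants because the score watches only a fixed number of adjacent players. Uniform and two neighbor matching both reduce to threshold systems, and the contrast between their rates of convergence reflects a single number: the threshold is $\lceil q^*(N-1)\rceil$ in the first and $1$ in the second.
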